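# Tree structured Gaussian graphical models under noise with common factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree structured Gaussian graphical model observed through independent noise of unknown variance is determined up to exchanging leaves with their neighbors. Suppose that the noise at different nodes also shares $r$ unobserved factors. The observed covariance is then the true one plus an unknown diagonal matrix plus an unknown matrix of rank $r$. How much of the tree survives? We prove that, up to leaf exchanges, all of it survives outside a set of $O(r)$ nodes. The constant is absolute, and nothing is assumed about the degrees, edge weights, noise levels or factor loadings. Conversely, $r$ factors can conceal any change made at $r$ nodes. For trees of bounded degree on $n$ nodes, we give a randomized algorithm that attains error $O(r)$ in $O(n^5\log n)$ arithmetic operations, whatever the value of $r$. For generic loadings it makes no error beyond leaf exchanges, even when $r$ is a small constant fraction of $n$.

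## 1 Introduction

The edges of a Gaussian graphical model are the nonzero off-diagonal entries of its precision matrix. Measurement noise generally destroys this sparsity. Katiyar, Hoffmann and Caramanis [11] showed that a tree can nevertheless be recovered from $\Sigma+D$, where $D$ is an unknown diagonal matrix. The only ambiguity is that a leaf may trade places with its neighbor.

Their argument uses the fact that independent noise leaves all off-diagonal covariances unchanged. Sensors that share a power supply, or assays that share a batch, do not have independent errors. A single common factor, however weak, can change every entry of the covariance matrix and invalidate every four-node identity used in [11].

This paper determines what replaces the leaf exchange when the noise is independent only after conditioning on $r$ hidden factors. Although a factor can affect all the entries, it can hide the structure at only a constant number of nodes.

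**Contributions of this paper.**

- **Unidentifiability (Theorem 1).** If two trees agree up to leaf exchanges after $r$ nodes are deleted, then $r$ factors can make them indistinguishable. The true factors can be arbitrarily weak.
- **A matching limit (Theorem 2).** Any two trees that explain the same covariance with $r$ factors agree up to leaf exchanges after at most $336r$ nodes are deleted. This holds for all trees and all parameters. The case $r=0$ is the identifiability theorem of [11].
- **Identifiability with side information (Theorem 3).** If the degrees are bounded and the loadings are well spread, no nodes need be deleted. Generic loadings qualify for $r$ up to a constant fraction of $n$.
- **An algorithm (Theorem 4).** For bounded degrees and arbitrary loadings, the tree is recovered outside $O(r)$ nodes in polynomial time, without knowing $r$.

As in [11], the input is the exact covariance matrix. The constants in Theorems 3 and 4 are large and depend on the degree. Whether error $O(r)$ can be attained in polynomial time for unbounded degrees is left open.

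### Related Work

The result of [11] has been connected to latent tree models [4], studied with finite samples [16], and extended to the block structure of general graphs [18]. These papers assume independent noise. Zhang and Tan [19] allow dependent corruptions, but only of a limited number of samples.

Hidden variables are usually handled by a sparse plus low-rank decomposition [3, 5, 6], under incoherence conditions on the low-rank part, or by removing leading principal components [17]. Liu and Willsky [12] fit a tree together with a few hidden nodes by an alternating algorithm. These results do not cover our setting. We allow any low-rank part, and the unknown diagonal noise makes the precision matrix dense even when $r=0$.

Our invariant is the rank of off-diagonal blocks. It is known in graph theory as cut-rank [14], and it is used in [13] to find separators in graphical models. Leaf exchanges also appear in Bouchet's theorem on locally equivalent trees [2].

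The closest relatives of our combinatorial argument are in phylogenetics. For binary trees, the number of edge cuts needed to make two trees agree is within a constant factor of their maximum parsimony distance [9]. Deen et al. [8] obtain a logarithmic factor for two-state characters, by packing incompatible quartets whose paths are disjoint in one tree. Lemma 2 below uses that packing idea. For unbounded degrees no bound on edge cuts is possible (Section 4.1), so we delete nodes instead.

The analysis of the algorithm uses the Margulis–Russo formula [15]. It is similar in spirit to the pinning argument of [7].

## 2 Problem Statement

Let $V=\{1,\dots,n\}$ with $n\ge3$. The *graph* of a positive definite matrix $\Sigma$ has an edge $ij$, for $i\ne j$, exactly when $(\Sigma^{-1})_{ij}\neq0$. We observe
$$\Sigma^o=\Sigma^*+D^*+L^*.$$
Here $\Sigma^*$ is positive definite and its graph is a tree $T^*$. The matrix $D^*$ is diagonal and nonnegative, and $L^*$ is positive semidefinite of rank at most $r$. We call any such expression an *$r$-factor decomposition* of $\Sigma^o$, and we write $\Omega^*=(\Sigma^*)^{-1}$. The problem is to determine how different the trees of two such decompositions can be.

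The model also covers noisy observations of a Gaussian vector that is tree structured conditionally on $r$ hidden, jointly Gaussian variables.

### Notation

For $A,B\subseteq V$, the submatrix of $M$ with rows $A$ and columns $B$ is $M_{A,B}$, and $A^c=V\setminus A$. The graph $G-S$ is obtained by deleting the nodes of $S$. The set $N[v]$ consists of $v$ and its neighbors in $T^*$. Paths include their endpoints, and edges or paths are *disjoint* if they share no node.

For a graph $G$, let $\nu_G(A)$ be the largest size of a matching among the *cut edges* of $A$, that is, the edges with exactly one end in $A$.

## 3 Identifiability Result

**Definition 1.** Two forests on the same nodes are *equivalent* if one is obtained from the other by choosing pairwise disjoint edges, each containing a leaf, and exchanging the labels of the two ends of each chosen edge.

A *center* of a forest is a node of degree at least two, or an end of a single-edge component. In a tree with at least three nodes, a center together with its adjacent leaves is a *cluster*. Two such trees are equivalent exactly when they have the same clusters and the same adjacencies between clusters. This is the equivalence class of [11].

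**Definition 2.** For graphs $G,H$ on $V$, let $d(G,H)$ be the smallest size of a set $S$ such that $G-S$ and $H-S$ are equivalent forests.

### 3.1 Identifiability Results without Side Information

**Theorem 1 (Negative result).** *Let $\Sigma^*$ have tree $T^*$, and let $D^*$ have positive diagonal entries. Let $T'$ be any tree with $d(T^*,T')\le r$. For every $\varepsilon>0$ there is a positive semidefinite $L^*$, of rank at most $r$ and norm at most $\varepsilon$, such that $\Sigma^*+D^*+L^*$ has an $r$-factor decomposition with tree $T'$.*

*Proof Outline.* Conditioning on a set $S$ deletes it from the graph and subtracts a positive semidefinite matrix of rank $|S|$ from the covariance. We choose the second model so that the two conditional covariances agree off the diagonal. Each model then uses the term subtracted from the other as its factor noise. The details are in Appendix A.

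**Theorem 2 (Positive result).** *If $\Sigma^*+D^*+L^*=\Sigma'+D'+L'$ are $r$-factor decompositions with trees $T^*$ and $T'$, then*
$$d(T^*,T')\le168\operatorname{rank}(L^*-L')\le336\,r.$$

Thus the least number of factors for which two given trees can produce the same observed covariance lies between $d/336$ and $d$. We have not optimized the constant.

The proof starts from a standard fact, which for trees holds at every parameter value.

**Lemma 1.** *If the graph of $\Sigma$ is a tree $T$, then $\operatorname{rank}\Sigma_{A,A^c}=\nu_T(A)$ for all $A\subseteq V$.*

*Proof.* With $\Omega=\Sigma^{-1}$, we have $\Sigma_{A,A^c}=-\Sigma_{A,A}\,\Omega_{A,A^c}\,(\Omega_{A^c,A^c})^{-1}$. So $\Sigma_{A,A^c}$ and $\Omega_{A,A^c}$ have equal rank. A forest has at most one perfect matching, so the expansion of each minor of $\Omega_{A,A^c}$ has at most one nonzero term. The rank is therefore the size of a largest matching. ∎

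Define
$$\delta(G,H)=\max_{A\subseteq V}|\nu_G(A)-\nu_H(A)|.$$
The blocks in Lemma 1 contain no diagonal entries. Hence, in the setting of Theorem 2, $\delta(T^*,T')\le\operatorname{rank}(L^*-L')$. The theorem now follows from the next statement.

**Proposition 1.** *All graphs $G,H$ on $V$ satisfy $\delta(G,H)\le d(G,H)$. All trees $T,T'$ on $V$ satisfy $d(T,T')\le168\,\delta(T,T')$.*

*Proof Outline.* The second inequality is proved in three parts.

1. After deleting at most $24\delta$ nodes, disjoint edges of either tree correspond to disjoint paths of the other.
2. After enlarging the deleted set by a factor of at most $7$, the two forests have the same components.
3. On each component, the two trees are equivalent.

The full proof is in Appendix B.

### 3.2 Identifiability Results with Side Information

Write $L^*=\Lambda\Lambda^T$ with $\Lambda\in\mathbb R^{n\times r}$ and $r\geq1$. Up to scale, row $v$ of $\Omega^*\Lambda$ gives the effect of the factors on the residual of node $v$ after its noise-free regression on its neighbors. The additional ambiguity disappears when these rows are well spread.

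**Theorem 3 (Spread loadings).** *For each $\Delta\ge2$ there is a constant $K=\Delta^{O(\Delta)}$ with the following property. Suppose that $T^*$ has maximum degree at most $\Delta$, and that either*

- *(a) $n\ge Kr$ and every $r$ rows of $\Omega^*\Lambda$ are linearly independent, or*
- *(b) the rows of $\Omega^*\Lambda$ contain at least $K\ln(2r)$ disjoint bases of $\mathbb R^r$.*

*Then the algorithm of Section 5 returns a tree equivalent to $T^*$ with probability at least $1-1/n$. In particular, any two decompositions of $\Sigma^o$ that satisfy these hypotheses have equivalent trees.*

When $n\ge Kr$, condition (a) holds for almost every $\Lambda$. Condition (b) is of the same type as the Anderson–Rubin condition in factor analysis [1].

*Proof Outline.* For most sets $A$, the factors raise the rank of the block $(A,A^c)$ by exactly $r$. Their contribution then cancels from the rank differences used by the algorithm. The details are in Appendix C.

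## 4 Examples and Illustrations

### 4.1 Example for Theorem 1

Let $T^*$ consist of a node $0$ and $m\ge2$ arms, each a path of $k\ge3$ nodes. Let $\Gamma$ be the covariance of the vector that is zero at node $0$ and follows independent standard Gaussian random walks along the arms. Let $h$ equal $1$ at node $0$ and $i$ at the $i$-th node of each arm. Set
$$\Sigma^*=\Gamma+\mathbf 1\mathbf 1^T,\qquad\Sigma'=\Gamma+\varepsilon^2hh^T.$$
Then $\Sigma^*$ has graph $T^*$, and for every $D$,
$$\Sigma^*+D+\varepsilon^2hh^T=\Sigma'+D+\mathbf 1\mathbf 1^T.$$
The quadratic form of $(\Sigma')^{-1}$ is
$$\frac{x_0^2}{\varepsilon^2}+\sum_{\text{arms}}\Big[(x_1-x_0)^2+\sum_{i=2}^k(x_i-x_{i-1}-x_0)^2\Big].$$
In each arm, the cross terms involving $x_0$ telescope to $-2x_0x_k$. So the graph $T'$ of $\Sigma'$ attaches every arm by its far end.

One factor has changed at least $m$ edges, regardless of leaf exchanges. Of the $mk$ bipartitions defined by edges of $T^*$, only $m$ occur in $T'$. Thus neither wrong edges nor wrong bipartitions can be bounded in terms of $r$. However, $d(T^*,T')=1$.

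### 4.2 Example for Theorem 2

Let $T$ be the path $1,2,\dots,n$, with $n>r\geq 1$. Let $T'$ be the path that lists the odd numbers up to $r$, then the even numbers up to $r$, and then $r+1,\dots,n$. Since $d(T,T')\le r$, Theorem 1 gives a covariance matrix consistent with both.

If $A$ is the set of odd numbers up to $r$, then $\nu_T(A)=\lceil r/2\rceil$ and $\nu_{T'}(A)=1$. By Proposition 1, every graph $G$ satisfies
$$\max\{d(G,T),d(G,T')\}\ge(r-2)/4.$$
An error of order $r$ is therefore unavoidable, even for Markov chains.

### 4.3 Example for Theorem 3

For $m=2$, the tree in Section 4.1 is a path. The vector $\Omega^*h$ has only five nonzero entries, however long the path is, so the loadings are not spread. If $h$ is replaced by a generic vector and $n$ is large, condition (a) holds and the class of $T^*$ is recovered.

## 5 Algorithm

The algorithm accesses the data only through
$$f(A)=\operatorname{rank}\Sigma^o_{A,A^c}.$$
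Write $\nu=\nu_{T^*}$. By Lemma 1, $|f-\nu|\le r$. Hence a tree $T$ minimizing $\max_A|f(A)-\nu_T(A)|$ satisfies $d(T,T^*)\le336r$, for any degrees. Finding it by exhaustive search is not efficient.

An efficient method must detect single edges, each of which changes $\nu$ by at most one, despite an error as large as $r$. This is possible because $f-\nu$ is a difference of two *monotone* functions bounded by $r$. Around a random set, it is usually unaffected by moving a few nodes across the cut, unless those nodes belong to a small exceptional set.

### 5.1 Two tests

Let $\Delta\geq2$ bound the degrees of $T^*$, and put
$$\gamma=(8\Delta)^{-2\Delta},\qquad q=2\Delta+2.$$
A *random set* $A$ is drawn by choosing $p$ uniformly in $[\frac1{2\Delta},\frac1\Delta]$ and then including each node independently with probability $p$. For a set function $g$, we use the following tests.

- For distinct nodes $a,b$, put $A_0=A\setminus\{a,b\}$. We say that $g$ *separates* $a,b$ if
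$$g(A_0\cup\{a,b\})-g(A_0)=2.$$
- For disjoint sets $C,C'$, put $A_0=A\setminus(C\cup C')$. We say that $g$ *links* $C,C'$ if
$$g(A_0\cup C)+g(A_0\cup C')-g(A_0)-g(A_0\cup C\cup C')=2.$$

### 5.2 Complete algorithm

Let $N=\lceil32\gamma^{-2}\ln n\rceil$.

1. Draw $N$ random sets. Write $a\sim b$ if $f$ separates $a,b$ for fewer than $\gamma N/2$ of them.
2. While there are distinct remaining nodes with $a\sim b$, $b\sim c$ and $a\not\sim c$, discard all three. The relation $\sim$ now partitions the remaining nodes into classes.
3. Choose a representative in each class, and join it to the other members of its class.
4. Draw $N$ new random sets. Join the representatives of two classes if $f$ links the classes for at least $\gamma N/2$ of them.
5. Output the resulting graph $G$, with the discarded nodes isolated.

**Theorem 4.** *Let $\Sigma^o$ have an $r$-factor decomposition whose tree $T^*$ has maximum degree at most $\Delta$. The algorithm uses $\Delta^{O(\Delta)}n^5\log n$ arithmetic operations. With probability at least $1-1/n$, its output satisfies*
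$$d(G,T^*)\le\Delta^{O(\Delta)}\,r.$$

The theorem follows from two propositions, proved in Appendix D.

**Definition 3.** A set $B\subseteq V$ is *exceptional* if the following holds for every $Q\subseteq V\setminus B$ with $|Q|\le q$. With probability at least $1-\gamma/4$ over the random set $A$, the function $f-\nu$ is constant on $\{X:A\setminus Q\subseteq X\subseteq A\cup Q\}$.

**Proposition 2.** *There is an exceptional set of size at most $\Delta^{O(\Delta)}r$.*

**Proposition 3.** *If $B$ is exceptional, then $d(G,T^*)\le4(\Delta+1)|B|$ with probability at least $1-1/n$.*

## A Proof of Theorem 1

Choose $S$ with $|S|\le r$ such that $T^*-S$ and $T'-S$ are equivalent, and let $U=S^c$. For any positive definite $\Sigma$ with inverse $\Omega$, block inversion gives
$$\Sigma=\big((\Omega_{U,U})^{-1}\oplus0\big)+R(\Sigma),\qquad R(\Sigma)=\Sigma_{V,S}(\Sigma_{S,S})^{-1}\Sigma_{S,V}.\tag{1}$$
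The matrix $R(\Sigma)$ is positive semidefinite of rank $|S|$.

Let $Z$ be a centered Gaussian vector with precision matrix $\Omega^*_{U,U}$. Its graph is $T^*-S$. We apply the leaf exchange of [11] to $Z$.

Suppose the leaf $a$ is to be exchanged with its neighbor $b$. Write $Z_a=\beta Z_b+\xi$, where $\beta\ne0$ and $\xi$ is independent of the other coordinates. Replace $(Z_a,Z_b)$ by $(\beta Z_b,\,Z_b+\zeta)$, where $\zeta$ is a new independent Gaussian of variance $D^*_{bb}>0$. The new vector is nondegenerate, its graph has $a$ and $b$ exchanged, and its off-diagonal covariances are unchanged. Noise variances $D^*_{aa}+\operatorname{Var}\xi$ at $a$ and $0$ at $b$ restore the noisy diagonal.

The exchanged pairs are disjoint, so we can treat them one after another. We obtain a positive definite $J$ with off-diagonal support $T'-S$, and a nonnegative diagonal $D'$ that agrees with $D^*$ on $S$, such that
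$$\big((\Omega^*_{U,U})^{-1}\oplus0\big)+D^*=(J^{-1}\oplus0)+D'.\tag{2}$$

Extend $J$ to a symmetric matrix $\Omega'$ by placing $1$ on the edges of $T'$ that meet $S$, a number $t$ on the diagonal of $S$, and zeros elsewhere. For large $t$ this matrix is positive definite, and $\Sigma'=(\Omega')^{-1}$ has graph $T'$. As $t\to\infty$ we have $\Sigma'\to J^{-1}\oplus0$, so $R(\Sigma')\to0$. By (1) and (2),
$$\Sigma^*+D^*+R(\Sigma')=\Sigma'+D'+R(\Sigma^*).$$
Take $L^*=R(\Sigma')$ with $t$ large. ∎

## B Proof of Proposition 1 and Theorem 2

We first check that exchanging a leaf $a$ with its neighbor $b$ in a forest $F$ preserves $\nu_F(A)$. If $a$ and $b$ lie on the same side of the cut, the two graphs of cut edges are isomorphic. Otherwise $ab$ is a pendant cut edge in both forests, so in each of them some maximum matching contains it. Deleting $a$ and $b$ then leaves identical forests.

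Deleting a set $S$ lowers each matching number by an amount between $0$ and $|S|$. Hence $\delta\le d$.

Now fix trees $T,T'$ and put $\delta=\delta(T,T')$. For an edge $e$ of $T$, let $P'(e)$ be the path in $T'$ between its ends. For an edge $e'$ of $T'$, let $P(e')$ be the path in $T$ between its ends.

### B.1 Part 1: Making paths disjoint

**Lemma 2.** *There is a set of at most $12\delta$ nodes such that any two disjoint edges $e,\tilde e$ of $T$ that avoid it satisfy $P'(e)\cap P'(\tilde e)=\emptyset$.*

*Proof.* Start with an empty matching $\mathcal M$ of $T$ and an empty node set $W$. Call an edge of $T$ *free* if it is disjoint from every edge of $\mathcal M$.

While some node $w$ lies on $P'(e)$ for three pairwise disjoint free edges $e$, extend these three to a maximal family of pairwise disjoint free edges with this property. Add the family to $\mathcal M$, and add $w$ to $W$. When the process stops, put $k=|\mathcal M|$. Then:

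- $|W|\le k/3$;
- $P'(e)$ avoids $W$ for every free edge $e$;
- no node lies on the paths $P'(e)$ of three pairwise disjoint free edges.

Next take a maximal family of pairs $(e_i,\tilde e_i)$, $1\le i\le m$, of free edges such that all $2m$ edges are disjoint and $P'(e_i)$ meets $P'(\tilde e_i)$. Choose $w_i$ in this intersection. By the third property, $w_i\notin P'(e_j)\cup P'(\tilde e_j)$ for $j\ne i$.

The *branches* at a node $w$ are the components of $T'-w$ together with $\{w\}$. The ends of $e$ lie in different branches at $w$ exactly when $w\in P'(e)$.

For each $i$, choose $\chi_i:V\to\{\pm1\}$, constant on the branches at $w_i$, that gives opposite signs to the ends of $e_i$ and to the ends of $\tilde e_i$. This is possible because a loopless multigraph with two edges is bipartite. For each $w\in W$, let $\psi_w$ assign independent uniform signs to the branches at $w$. Put
$$A=\Big\{v:\ \prod_{i}\chi_i(v)\prod_{w\in W}\psi_w(v)=1\Big\}.$$

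Every cut edge of $A$ in $T'$ contains a node of $W\cup\{w_1,\dots,w_m\}$. Thus $\nu_{T'}(A)\le k/3+m$.

In $T$, all the edges $e_i,\tilde e_i$ are cut, and each edge of $\mathcal M$ is cut with probability $1/2$. So some outcome has $\nu_T(A)\ge k/2+2m$.

It follows that $\delta\ge k/6+m$, and hence $k+2m\le6\delta$. Take the ends of these $k+2m$ edges. They have the required property by the maximality of the family of pairs. ∎

Applying Lemma 2 in both directions gives a set $S_0$ with $|S_0|\le24\delta$ and the following property.

> **(∗)** Disjoint edges of $T-S_0$ have disjoint paths $P'$, and disjoint edges of $T'-S_0$ have disjoint paths $P$.

### B.2 Part 2: Making the components agree

Deleting a node can disconnect a pair in one tree but not in the other, which forces further deletions. We show that this process stops quickly.

**Lemma 3.** *There is a set $S\supseteq S_0$ with $|S|\le7|S_0|$ such that the components of $T-S$ and $T'-S$ have the same node sets.*

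*Proof.* Since forests have no triangles, they have two elementary properties.

- **(F1)** A nonempty family of pairwise intersecting edges has a common node that is a center.
- **(F2)** An edge that meets every edge at a center $t$ contains $t$.

Say that a set $S$ *guards $s$ in $T$* if no edge $e$ of $T-S$ has $s\in P'(e)$. Define guarding in $T'$ symmetrically. Guarding is preserved when $S$ grows.

It suffices to find a set $S$ that guards each of its own nodes in both trees. The ends of every edge of $T-S$ are then connected in $T'-S$, and conversely.

For $s\in V$, the edges $e$ of $T-S_0$ with $s\in P'(e)$ intersect pairwise, by (∗). If there are any, (F1) gives a center $\varphi(s)$ of $T-S_0$ common to all of them. Define $\varphi'(s)$, a center of $T'-S_0$, symmetrically. Omitting undefined values, put
$$S_1=S_0\cup\varphi(S_0)\cup\varphi'(S_0).$$
This set guards every node of $S_0$ in both trees. We make three observations, each of which also holds with the trees interchanged.

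*(i) If $t$ is a center of $T-S_j$, where $j\in\{0,1\}$, then $S_j\cup\{t\}$ guards $t$ in $T$.* Indeed, by (∗), an edge $e$ of $T-S_j$ with $t\in P'(e)$ meets every edge of $T-S_j$ at $t$. By (F2) it contains $t$.

*(ii) If $t$ is a center of $T-S_1$, then $\varphi'(t)$ is defined, and $S_1\cup\{t\}$ guards it in $T$.* Let $ta$ be any edge of $T-S_1$ at $t$. The path $P'(ta)$ avoids $S_0$, so its first edge $e'$ is an edge of $T'-S_0$ with $t\in P(e')$. Hence $\varphi'(t)$ is defined and lies on $e'$, and therefore on $P'(ta)$. By (∗), an edge $e$ of $T-S_1$ with $\varphi'(t)\in P'(e)$ meets every such edge $ta$. By (F2) it contains $t$.

*(iii) If $t$ is a center of $T-S_1$, then $S_1\cup\{t,\varphi'(t)\}$ guards both $t$ and $\varphi'(t)$ in both trees.* In $T$, this follows from (i) and (ii). In $T'$, the node $t$ is guarded by the definition of $\varphi'(t)$, and $\varphi'(t)$ is guarded by (i) with $j=0$.

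Now let $s\in\varphi'(S_0)$. By (i), $S_1$ guards $s$ in $T'$. If it does not guard $s$ in $T$, then by (∗) and (F1) the edges $e$ of $T-S_1$ with $s\in P'(e)$ share a center $t$ of $T-S_1$. Add $t$ and $\varphi'(t)$ to the set. This guards $s$, and by (iii) it also guards the two added nodes. Treat each $s\in\varphi(S_0)$ symmetrically.

The resulting set $S$ guards all its nodes in both trees, and $|S|\le3|S_0|+4|S_0|$. ∎

### B.3 Part 3: Comparing the trees on a component

This step is the quartet argument of [11], and we include a short proof.

Let $C$ be a common component of $T-S$ and $T'-S$. If $|C|\le2$, the two trees agree on $C$. Suppose $|C|\ge3$, and let $F,F'$ be the two trees on $C$.

For distinct $a,b\in C$, the $a$–$b$ path in $F'$ is contained in the union of the paths $P'(e)$, taken over the edges $e$ of the $a$–$b$ path in $F$. The symmetric statement also holds. So by (∗), for $a\ne b$ and $x\ne y$ in $C$,
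$$\text{the paths }a\text{–}b\text{ and }x\text{–}y\text{ meet in }F\iff\text{they meet in }F'.\tag{3}$$

For a center $u$ of $F$, let $\mathcal P(u)$ be the set of pairs of distinct nodes whose path in $F$ contains $u$. Define $\mathcal P'$ likewise for $F'$.

The centers are exactly the medians of triples of distinct nodes. Let $u$ be the median of $a,b,c$ in $F$, and let $u'$ be their median in $F'$. By the Helly property of subtrees, a path contains the median exactly when it meets all three paths between $a,b,c$. Thus (3) gives $\mathcal P(u)=\mathcal P'(u')$.

Distinct centers have distinct sets $\mathcal P$, because a median is the only node common to its three paths. By symmetry, $u\mapsto u'$ is therefore a bijection between the centers of $F$ and those of $F'$.

A node $x$ belongs to the cluster of $u$ exactly when every pair containing $x$ lies in $\mathcal P(u)$. So $u$ and $u'$ have the same cluster. For $x,y$ in different clusters, these clusters are adjacent exactly when $\{x,y\}\in\mathcal P(u)$ for precisely two centers $u$. So the adjacencies also agree, and $F$ is equivalent to $F'$.

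We conclude that $d(T,T')\le|S|\le168\delta$. This proves Proposition 1, and with it Theorem 2. ∎

## C Proof of Theorem 3

We show that the empty set is exceptional. Let $z_v$ be row $v$ of $\Omega^*\Lambda$. Call $X\subseteq V$ *rich* if the rows $z_v$ with $N[v]\subseteq X$ span $\mathbb R^r$.

**Lemma 4.** *If $X$ and $X^c$ are rich, then $f(X)=\nu(X)+r$.*

*Proof.* If $N[v]\subseteq X$, then $\Omega^*_{v,X}\Sigma^*_{X,X^c}=0$ and $\Omega^*_{v,X}\Lambda_X=z_v$. Suppose that $\Lambda_Xc$ lies in the column space of $\Sigma^*_{X,X^c}$. Then $z_vc=0$ for all these $v$, and so $c=0$. The same holds with $X$ and $X^c$ interchanged.

By Lemma 1, we can write $\Sigma^*_{X,X^c}=YZ^T$, where $Y$ and $Z$ each have $\nu(X)$ independent columns. Then
$$\Sigma^o_{X,X^c}=[\,Y\ \ \Lambda_X\,]\,[\,Z\ \ \Lambda_{X^c}\,]^T,$$
and both factors have full column rank $\nu(X)+r$. ∎

Fix $Q$ with $|Q|\le q$, and condition on $p$. Supersets of rich sets are rich. By Lemma 4, it therefore suffices to show that each of $A\setminus Q$ and $A^c\setminus Q$ fails to be rich with probability at most $\gamma/8$. Put
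$$\theta=\frac1{2\Delta(\Delta+1)},\qquad\eta=\theta^{\Delta+1},\qquad K=\frac{16}{\eta}\ln\frac8\gamma.$$

For each ordered pair $(v,u)$ with $u\in N[v]$, toss an independent coin with heads probability $\theta$. Let $H$ be the set of nodes $u$ for which some coin $(v,u)$ shows heads. Nodes belong to $H$ independently, each with probability at most $1/(2\Delta)\le\min(p,1-p)$. So $H$ is stochastically dominated by each of $A$ and $A^c$, and it suffices to treat $H\setminus Q$.

Call $v$ *selected* if all its coins $(v,u)$ show heads. Nodes are selected independently, each with probability at least $\eta$, and a selected node has $N[v]\subseteq H$. Ignore the at most $q(\Delta+1)\le K/4$ nodes for which $N[v]$ meets $Q$.

Under (a), at least $Kr/2$ nodes remain, and any $r$ selected ones suffice. Since $\eta Kr/2\ge2r$, the Chernoff bound gives failure probability at most $e^{-\eta Kr/16}\le\gamma/8$.

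Under (b), at least $\frac K2\ln(2r)$ disjoint bases remain. Reveal their selected rows one basis at a time, as in matroid sampling [10]. If the current span has codimension $c$, the next basis contains $c$ rows that are independent modulo this span. Each basis therefore multiplies the expected codimension by at most $1-\eta$. The failure probability is at most $r(2r)^{-\eta K/2}\le\gamma/8$.

Thus the empty set is exceptional, and Proposition 3 gives the first assertion. The distribution of the output depends only on $\Sigma^o$ and $\Delta$, and $1-1/n>1/2$. This gives the second assertion. ∎

## D Analysis of the Algorithm

### D.1 Proof of Proposition 2

**Lemma 5.** *There are nondecreasing functions $g_1,g_2:2^V\to\{0,\dots,r\}$ with $f-\nu=g_1-g_2$.*

*Proof.* For a symmetric matrix $M$, let
$$U_M(A)=\{x\in\mathbb R^V:\ x\text{ and }Mx\text{ are supported in }A\}.$$
This space grows with $A$, and its dimension is $|A|-\operatorname{rank}M_{A,A^c}$.

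Put $M_1=\Sigma^*+D^*$ and $M_2=\Sigma^o$. Let $g_i(A)$ be the dimension of the image of $U_{M_i}(A)$ under $L^*$. Each $g_i$ is nondecreasing and at most $r$.

The matrices $M_1$ and $M_2$ agree on $\ker L^*$, so $U_{M_1}(A)$ and $U_{M_2}(A)$ have the same intersection with $\ker L^*$. Hence
$$f(A)-\nu(A)=\dim U_{M_1}(A)-\dim U_{M_2}(A)=g_1(A)-g_2(A).\qquad∎$$

Put $g=g_1+g_2$, and let
$$I(a)=\Pr\big[g(A\cup\{a\})>g(A\setminus\{a\})\big].$$
For fixed $p$, the Margulis–Russo formula states that
$$\frac{d}{dp}\mathbb E_p\,g(A)=\sum_{a\in V}\mathbb E_p\big[g(A\cup\{a\})-g(A\setminus\{a\})\big].$$
The function $g$ is nondecreasing and integer valued, with $0\le g\le2r$. Averaging over $p$, which ranges over an interval of length $1/(2\Delta)$, gives $\sum_aI(a)\le4\Delta r$. Therefore the set
$$B=\Big\{a:\ I(a)>\frac{\gamma}{4q(2\Delta)^q}\Big\}$$
has size at most $\Delta^{O(\Delta)}r$.

Let $Q=\{a_1,\dots,a_\ell\}$ be disjoint from $B$, with $\ell\le q$. Let $E_j$ be the event that $g$ increases when $a_j$ is added to $(A\setminus Q)\cup\{a_1,\dots,a_{j-1}\}$. This event depends only on $A\setminus Q$.

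Given $p$ and $A\setminus Q$, the probability that $A\cap Q=\{a_1,\dots,a_{j-1}\}$ is at least $(2\Delta)^{-q}$. Hence
$$\Pr(E_j)\le(2\Delta)^qI(a_j)\le\frac{\gamma}{4q}.$$
With probability at least $1-\gamma/4$, no $E_j$ occurs, and then $g(A\setminus Q)=g(A\cup Q)$. By monotonicity, $g_1$ and $g_2$ are both constant between these two sets. So $B$ is exceptional. ∎

### D.2 The tests without factors

**Lemma 6.** *Let $A$ be a random set.*

1. *The function $\nu$ never separates two nodes of the same cluster. It separates two nodes of different clusters with probability at least $\gamma$.*
2. *The function $\nu$ never links two nonadjacent clusters. It links two adjacent clusters with probability at least $\gamma$.*

*Proof.* We use the inequality $(1-p)^\Delta\ge1/4$.

**Same cluster.** Let $a,b$ lie in the cluster of $u$. Every edge at $a$ or $b$ contains $u$. Moving $a$ and $b$ across the cut affects only edges at $u$, so it changes $\nu$ by at most one.

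**Different clusters.** Neither of $a,b$ is a leaf attached to the other, and they are not leaves with a common neighbor. Hence there are edges $aa'$ and $bb'$ with $a,b,a',b'$ distinct.

With probability at least $4^{-4}\ge\gamma$, the set $A_0$ contains no neighbor of these four nodes. In that case no cut edge of $A_0$ meets them. A maximum matching for $A_0$ then extends by $aa'$ and $bb'$ to a matching for $A_0\cup\{a,b\}$. Moving two nodes changes $\nu$ by at most two, so the increase is exactly two.

For the second assertion, let $C,C'$ be clusters with centers $u,v$. Let $uw$ be the first edge of the path from $u$ to $v$, and let $\nu_0$ be the matching function of $T^*$ with this edge removed. The clusters lie in different components of the resulting forest, so $\nu_0$ contributes zero to the expression in the link test. Also, $\nu-\nu_0\in\{0,1\}$, and this difference vanishes unless $uw$ is cut.

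**Nonadjacent clusters.** Here $w\notin C\cup C'$. So $uw$ is cut by exactly one of $A_0\cup C$ and $A_0\cup C'$, and the expression is at most one.

**Adjacent clusters.** Here $w=v$. The edge $uv$ is cut by $A_0\cup C$ and by $A_0\cup C'$, but not by the other two sets.

Each neighbor $c\notin C\cup C'$ of $u$ or $v$ is not a leaf, so it has a neighbor $c'\notin\{u,v\}$. Consider the event that every such $c$ lies in $A$, while every $c'$ and all its neighbors other than $c$ lie outside $A$. The nodes involved are distinct and lie outside $C\cup C'$. There are at most $2\Delta$ nodes $c$, so this event has probability at least $(2\Delta)^{-2\Delta}4^{-2\Delta}=\gamma$.

On this event, for either of the two sets that cut $uv$, the only cut edge at $c'$ is $cc'$. Hence some maximum matching counted by $\nu_0$ contains all the edges $cc'$. It leaves $u$ and $v$ unmatched, because their cut edges other than $uv$ all lead to nodes $c$. So $uv$ can be added to it. Thus $\nu-\nu_0=1$ for both sets, and the expression equals two. ∎

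### D.3 Proof of Proposition 3

The algorithm computes at most $n^2$ empirical frequencies. By Hoeffding's inequality, each differs from its probability by less than $\gamma/4$, except with probability $2n^{-4}$. In step 4 we apply this conditionally on the classes. So with probability at least $1-1/n$, all the frequencies are this accurate, and we assume from now on that they are.

A cluster has at most $\Delta+1$ nodes. By Lemma 6 and Definition 3, a test on two nodes outside $B$, or on two clusters disjoint from $B$, succeeds with probability either at most $\gamma/4$ or at least $3\gamma/4$. Consequently:

- two nodes outside $B$ satisfy $a\sim b$ exactly when they lie in the same cluster;
- two classes that are clusters disjoint from $B$ are joined exactly when they are adjacent in $T^*$.

Call a cluster *intact* if it is disjoint from $B$ and is one of the classes. We count the other clusters.

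Every discarded triple contains a node of $B$. So at most $3|B|$ clusters contain a node that is discarded or lies in $B$. Each remaining cluster lies in a single class, whose other members all belong to $B$. Distinct remaining clusters lie in distinct classes, so at most $|B|$ of them fail to be intact.

Let $S$ be the union of the clusters that are not intact. Then $|S|\le4(\Delta+1)|B|$. The graph $G-S$ is obtained from $T^*-S$ by exchanging the center of each intact cluster with its representative, whenever the two differ. These forests are equivalent. ∎

### D.4 Running time

There are $O(Nn^2)$ evaluations of $f$. Each takes $O(n^3)$ operations by Gaussian elimination. Step 2 takes $O(n^3)$ operations, using one pass over all triples. Since $N=\Delta^{O(\Delta)}\log n$, the total is $\Delta^{O(\Delta)}n^5\log n$. Together with Propositions 2 and 3, this proves Theorem 4. ∎
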